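\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Env}{\operatorname{Env}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\diam}{\operatorname{diam}}
\allowdisplaybreaks

\begin{document}
\title{Reconstructing Discontinuous Vector Fields from Noisy Trajectories:\\ Minimax Rates and a Threshold at Codimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the vector field of an equation $y'=f(y)$ in $\R^D$ can be recovered from noisy trajectories when its flow is stable but the field has no modulus of continuity. We observe $n$ trajectories at $m$ times, with initial values drawn from an $(a,b)$-standard distribution, and we measure the root mean square error along the trajectories. Stability alone does not suffice: no estimator is uniformly consistent over bounded fields with a nonexpansive flow. Recovery is possible when $f$ is a Lipschitz field minus a subgradient of an arbitrary Lipschitz convex function, although the trajectories may then slide along unknown discontinuities. For $D\ge b+2$, the minimax rate is $\max((nm)^{-1/(8+2b)},n^{-1/(2b)},m^{-1/2})$, up to logarithmic factors. For $b+1\le D<b+2$, the optimal exponent of $nm$ becomes $1/(6+b+D)$. Thus, in contrast with the Lipschitz case, the ambient dimension enters the exponent, and it ceases to do so exactly at codimension two.
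\end{abstract}

\section*{Introduction}
Suppose that an experiment is run many times from different starting points, and that each run follows the same unknown law
\begin{equation}\label{eq:ode}
y'=f(y),\qquad f:\R^D\to\R^D.
\end{equation}
Recovering $f$ from noisy records of the runs is a regression problem in which neither the responses (the velocities) nor the covariates (the positions) are observed exactly.

Its minimax theory is recent. \citet{Schotz} and \citet{SchotzSiebel} obtained optimal rates for smooth fields when the trajectories cover a full-dimensional domain. \citet{Henneuse} introduced the model used here. In it, $n$ initial values are drawn from a possibly irregular set of dimension $b\le D-1$, each trajectory is observed $m$ times, and $f$ is estimated on the set swept by the flow, called the envelope. For Lipschitz fields, the pointwise and sup-norm rate found there is, up to logarithms,
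\begin{equation}\label{eq:liprate}
\max\left((nm)^{-1/(5+b)},\ n^{-1/b},\ m^{-1}\right),
\end{equation}
whatever the ambient dimension. More recently, \citet{Yi} determined the rates for time-dependent gradient fields observed through noiseless trajectories or snapshots. They too work with fields that are at least Lipschitz in space.

The Lipschitz constant plays two roles in the proof of \eqref{eq:liprate}. It prevents trajectories from separating quickly, so that the envelope has dimension at most $b+1$. It also guarantees that nearby points have nearby velocities, which justifies local averaging. The first role requires only the one-sided bound
\begin{equation}\label{eq:osl}
\langle f(y)-f(z),y-z\rangle\le L\|y-z\|^2.
\end{equation}
Many systems satisfy \eqref{eq:osl} without being continuous, for example mechanical systems with dry friction and gradient flows of objectives containing a hinge loss or an $\ell^1$ penalty. This suggests a question. \emph{Can the field still be reconstructed on the envelope when only the first role is retained, and does the ambient dimension then remain absent from the rate?}

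The discontinuities cannot be discarded as a small set. They attract trajectories, and all the observed motion may take place on them. Existing work on learning discontinuous dynamics assumes smooth pieces. \citet{Murari} learn piecewise $C^1$ fields that switch across hyperplanes, and \citet{WangTyagi} prove rates for switched systems under smoothness assumptions on the modes. We know of no earlier minimax result for the class studied below, in which nothing is assumed about the number or the shape of the discontinuities, or about smoothness between them.

Two analytic results are close to our arguments. The first is that the velocity of a convex gradient flow has half a derivative in time, in the mean square sense \citep{Savare,Rulla}. We need a version that compares all the trajectories passing near a given position. The second is the bound of \citet{CDM} on the covering numbers of the near-singular set of a convex function. We need a smaller bound for the part of that set which lies in the envelope.

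\medskip\noindent\textbf{Contributions.} We consider fields $f\in g-\partial V$, with $g$ Lipschitz and $V$ convex and Lipschitz.
\begin{itemize}
\item For $D\ge b+2$, we determine the minimax rate for all $n$ and $m$, up to logarithmic factors. The upper bound depends on $D$ only through the ratio $D/(nm)$.
\item We show that this condition on $D$ is sharp. For every $b\le D-1$, the optimal exponent of $nm$ is $1/(8+\kappa)$, where
\begin{equation}\label{eq:kappa}
\kappa=b+\min(b,D-2).
\end{equation}
\item Our lower bounds already hold for convex gradient flows. In codimension at least two, they hold even when the initial values are uniform on a round sphere.
\item We show that some structure beyond \eqref{eq:osl} is necessary: under that condition alone, the minimax risk does not tend to zero.
\end{itemize}

\noindent\textbf{Organization.} Section \ref{sec:frame} gives the model and the estimator, Section \ref{sec:main} the risk bounds, and Section \ref{sec:geom} their consequences on manifolds. Section \ref{sec:concl} lists what remains open. The appendices contain the proofs and the impossibility result under \eqref{eq:osl}.

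\section{Framework and method}\label{sec:frame}
Throughout, $D\ge2$, $0<b\le D-1$, $L\ge0$ and $a,M,T,\sigma>0$. The norm is Euclidean and $B(x,r)$ is the open ball. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L,M,a,b,T,\sigma$, and in particular not on $D$.

\subsection{Framework}
\textbf{Assumption on the vector field.} We write $f\in\Sub(L,M)$ if, for every $y$,
\[
f(y)=\text{the element of least norm of }\ g(y)-\partial V(y),
\]
where $g:\R^D\to\R^D$ is $L$-Lipschitz with $\|g\|\le M$, and $V:\R^D\to\R$ is convex and $M$-Lipschitz. The case $V=0$ is the class of \citet{Henneuse}.

We use the following classical fact \citep[Chapter III]{Brezis}. For each $x$, the inclusion $y'\in g(y)-\partial V(y)$ has a unique absolutely continuous solution $t\mapsto\phi(x,t)$ starting from $x$, and its right derivative is $f(\phi(x,t))$ at every $t\ge0$. So $\phi$ is the forward flow of \eqref{eq:ode}. Monotonicity of $\partial V$ gives \eqref{eq:osl}, and we have
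\begin{equation}\label{eq:flow}
\|f\|\le2M,\qquad \|\phi(x,t)-\phi(z,t)\|\le e^{Lt}\|x-z\|,\qquad \|f(\phi(x,t))\|\le e^{Lt}\|f(x)\|.
\end{equation}
The last bound follows from the second by taking $z=\phi(x,s)$ and letting $s\downarrow0$.

\medskip\noindent\textbf{Assumption on the initial values.} The initial law $\mu$ has compact support $\X$ and belongs to the class $\mathcal P(a,b)$ of $(a,b)$-standard distributions:
\begin{equation}\label{eq:standard}
\mu(B(x,r))\ge\min(ar^b,1)\qquad(x\in\X,\ r>0).
\end{equation}
In particular, for $r\le1$, an $r$-separated subset of $\X$ has at most $Cr^{-b}$ points.

\medskip\noindent\textbf{Regression settings.} The data are independent points $X_1,\dots,X_n$ of law $\mu$, together with
\[
Y_{i,j}=\phi(X_i,t_j)+\sigma\varepsilon_{i,j},\qquad t_j=jT/m,\quad 1\le i\le n,\quad 1\le j\le m.
\]
The $\varepsilon_{i,j}$ have law $\mathcal N(0,I_D)$ and are independent of each other and of the $X_i$.

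\medskip\noindent\textbf{Goal.} We estimate $f$ on $\Env_f(\X,T)=\phi(\X\times[0,T])$. Uniform pointwise guarantees are impossible. Indeed, with $g=0$ and $\mu=\delta_0$, the potentials $M|y_1\mp r|$ give $f(0)=\pm Me_1$, while the two trajectories stay within $2r$ of each other. We therefore use the integrated loss
\[
\|\hat f-f\|_{L^p(\nu)}^p=\frac1T\int_\X\int_0^T\big\|\hat f(\phi(x,t))-f(\phi(x,t))\big\|^p\,dt\,d\mu(x),\qquad p\in\{1,2\}.
\]
The occupation measure $\nu$ defined by this formula depends on $(f,\mu)$, and its support is the envelope. \citet{Yi} weight their loss in the same way. The estimator $\hat f$ is a function of position alone: it is given $\phi(x,t)$, but not $(x,t)$.

\subsection{Estimator}\label{sec:est}
We keep the three-step plan and the sample splitting of \citet{Henneuse}. The main change is in the last step. Let $I_1=\{1,\dots,\lfloor n/2\rfloor\}$ and let $I_2$ consist of the other indices. Given an integer $k\ge1$, put
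\[
\eta=2kT/m,\qquad J=\lfloor T/\eta\rfloor,\qquad A=I_2\times\{1,\dots,J\}.
\]
The $l$-th block consists of the $2k$ observation times in $((l-1)\eta,l\eta]$. If $J=0$, we set $\hat f=0$.
\begin{itemize}
\item\textbf{Step 1 (Positions).} For $\alpha=(i,l)\in A$, let $\hat y_\alpha$ be the mean of the $Y_{i',j}$ with $i'\in I_1$, $\|X_{i'}-X_i\|\le\eta$ and $t_j$ in block $l$. An empty mean is zero. Choose a maximal $\eta$-separated subfamily $(X_i)_{i\in I_0}$ of $(X_i)_{i\in I_2}$. Then choose a maximal $\eta$-separated subset $\Cc$ of $\{\hat y_{i,l}:i\in I_0,\ l\le J\}$. We call its elements \emph{centres}.

\item\textbf{Step 2 (Velocities).} For $\alpha=(i,l)\in A$, let
\[
Z_\alpha=\frac{2}{k\eta}\sum_{j=1}^k\left(Y_{i,\,2k(l-1)+k+j}-Y_{i,\,2k(l-1)+j}\right).
\]
Each coordinate of $Z_\alpha$ has noise variance $\sigma_Z^2=16\sigma^2T/(m\eta^3)$.

\item\textbf{Step 3 (Field).} Distribute each point $y\in\R^D$ among the centres with the weights
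\[
\pi(z\mid y)=\frac{e^{-\|y-z\|/\eta}}{\sum_{z'\in\Cc}e^{-\|y-z'\|/\eta}},\qquad z\in\Cc.
\]
A \emph{cell} is a nonempty intersection of $\Cc$ with a half-open dyadic cube of any size. Two cells are nested or disjoint, so there are at most $2|\Cc|$ of them. Singletons are cells. For $G:\Cc\to\R^D$, let $|G|_0$ be the least size of a partition of $\Cc$ into cells on each of which $G$ is constant. Given $\lambda>0$, let $\hat G$ minimize
\[
\sum_{\alpha\in A}\sum_{z\in\Cc}\pi(z\mid\hat y_\alpha)\|Z_\alpha-G(z)\|^2+4\lambda|G|_0 .
\]
Finally, $\hat f(y)$ is the projection of $\sum_z\pi(z\mid y)\hat G(z)$ on the closed ball of centre $0$ and radius $2M$.
\end{itemize}

\noindent\textbf{Remark 1.} The weights are those of the exponential mechanism of \citet{MT}. We use them because
\begin{equation}\label{eq:ratio}
\pi(z\mid y)\le e^{2\|y-y'\|/\eta}\,\pi(z\mid y').
\end{equation}
An error of order $\eta$ in a position therefore costs only a constant factor, even if it moves the point across a discontinuity. The penalty is that of dyadic CART \citep{Donoho}, and $\hat G$ is computed by pruning the tree of cells. The estimator does not attempt to recover $g$, $V$ or the discontinuity set.

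\section{Main Results}\label{sec:main}
With $\kappa$ as in \eqref{eq:kappa}, put
\[
\Psi=\max\left(\left(\frac{D}{nm}\right)^{\frac1{8+\kappa}},\ \left(\frac{\ln n}{n}\right)^{\frac1{2b}},\ \frac1{\sqrt m}\right).
\]

\begin{thm}\label{thm:upper}
Let $K_0$ be sufficiently large in terms of $a,b,T$. Choose $k=\lceil K_0m\Psi^2\rceil$ and $\lambda=K_0\sigma_Z^2(D+\ln n)$. For all $n\ge3$ and $m\ge1$,
\[
\sup_{\substack{f\in\Sub(L,M)\\ \mu\in\mathcal P(a,b)}}\left(\E\,\|\hat f-f\|_{L^2(\nu)}^2\right)^{1/2}\le C_1\ln^2(n)\,\Psi,
\]
where $C_1$ depends only on $K_0,L,M,a,b,T,\sigma$.
\end{thm}

For fixed $D\ge b+2$ we have $\kappa=2b$. Ignoring logarithms, the three regimes of \eqref{eq:liprate} reappear with new exponents and new boundaries:
\begin{itemize}
\item if $n\ge m^{b+3}$ (trajectory-rich), the rate is $m^{-1/2}$;
\item if $m\ge n^{4/b}$ (time-rich), the rate is $n^{-1/(2b)}$;
\item otherwise (balanced), the rate is $(nm)^{-1/(8+2b)}$.
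\end{itemize}
For $D<b+2$, the balanced rate improves to $(nm)^{-1/(6+b+D)}$. The next theorem shows that these four rates are optimal up to logarithms, even for the weaker $L^1$ loss.

\begin{thm}\label{thm:lower}
For all $n,m\ge1$,
\[
\inf_{\hat f}\sup_{\substack{f\in\Sub(L,M)\\ \mu\in\mathcal P(a,b)}}\E\,\|\hat f-f\|_{L^1(\nu)}\ge c_1\max\left(\left(\frac1{nm}\right)^{\frac1{8+\kappa}},\ \left(\frac1n\right)^{\frac1\kappa},\ \frac1{\sqrt m}\right),
\]
where $c_1>0$ depends only on $M,a,b,T,\sigma$. The bound remains true if the supremum is restricted to $g=0$.
\end{thm}

The exponents have a geometric explanation. A convex potential can hold its trajectories on a ridge, that is, a hypersurface across which its gradient jumps. Convexity allows the ridge to carry ripples of length $h$ and height $h^{3/2}$, which change the velocity by $\sqrt h$. One ripple affects about $nmh^{b+1}$ observations, so it cannot be located if $nmh^{b+4}$ is small. This gives the rate $(nm)^{-1/(8+2b)}$, provided that the $(b+1)$-dimensional envelope fits in a hypersurface. If $b>D-2$, several ridges are needed, and they must be kept $\sqrt h$ apart. The initial values then contribute $b$ dimensions at scales above $\sqrt h$, but only $D-2$ at scales between $h$ and $\sqrt h$. The sum of these two numbers is $\kappa$.

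\medskip\noindent\textbf{Remark 2.} For fixed $D\ge b+2$, the two theorems match up to logarithms for all $n$ and $m$. For $D<b+2$, they match when $m\le n^{(6+D-b)/(2b)}$, which covers the trajectory-rich regime and a nonempty balanced regime. For larger $m$ they leave a gap, because the terms in $n$ alone differ. One may always discard all but $\lceil Dm^{b+3}\rceil+1$ trajectories, so the factor $\ln^2 n$ need never exceed $C\ln^2(Dm)$.

\medskip\noindent\textbf{Remark 3.} A comparison of two fixed ridges would not prove Theorem \ref{thm:lower}. The estimator is evaluated at an exact point of the true ridge, and that point would reveal which ridge is the true one. We use a continuous family of translated ripples, so that the same point can lie on the rising side of one ripple and on the falling side of another.

\section{Geometric corollaries}\label{sec:geom}
The reach of a compact set is the supremum of the $r$ such that every point at distance less than $r$ from the set has a unique nearest point in it \citep{Federer}. Let $\mathcal M(d,\tau,p_0)$ be the class of distributions carried by a compact $d$-dimensional submanifold of $\R^D$ without boundary and of reach at least $\tau$, with density at least $p_0$ on it. The constants in this section may depend on $d,\tau,p_0$ in place of $a,b$.

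\begin{crl}\label{crl:upper}
Let $1\le d\le D-1$, and calibrate the estimator with $b=d$. The bound of Theorem \ref{thm:upper} holds uniformly over $f\in\Sub(L,M)$ and $\mu\in\mathcal M(d,\tau,p_0)$, with $\kappa=2d$ if $d\le D-2$ and $\kappa=2d-1$ if $d=D-1$.
\end{crl}

The loss of accuracy relative to \eqref{eq:liprate} is not caused by irregular initial laws.

\begin{crl}\label{crl:lower}
Let $1\le d\le D-2$, and let $\mu$ be the uniform distribution on a known round $d$-sphere of radius $\tau$. For all $n,m\ge1$,
\[
\inf_{\hat f}\sup_{f\in\Sub(L,M)}\E\,\|\hat f-f\|_{L^1(\nu)}\ge c\max\left((nm)^{-\frac1{8+2d}},\ n^{-\frac1{2d}},\ m^{-\frac12}\right).
\]
The bound remains true with $g=0$.
\end{crl}

\noindent\textbf{Remark 4.} Take $n=m$ and initial values uniform on a circle. Up to logarithms, Lipschitz fields can be estimated at rate $(nm)^{-1/6}$ in every ambient dimension. Over $\Sub(L,M)$, the rate $(nm)^{-1/9}$ is attained in the plane. When the same circle is placed in $\R^D$ with any fixed $D\ge3$, the minimax rate is $(nm)^{-1/10}$.

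\section{Conclusion and perspectives}\label{sec:concl}
Continuity is not needed to reconstruct a vector field on its envelope, provided that its rough part is the negative subgradient of a convex function. The exponents then depend on the ambient dimension when the initial set has codimension less than two, and only then. If only the stability of the flow is assumed, reconstruction is impossible (Appendix \ref{app:ext}).

Three points remain open. We have not determined the time-rich rate when $D-2<b\le D-1$. We do not know which of the logarithmic factors are necessary. Finally, the estimator requires knowledge of $b$, and we have not studied adaptation to it.

\appendix
\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{crl:upper}}
We have $2K_0T\Psi^2\le\eta\le4K_0T\Psi^2$, so it suffices to bound the mean square error by $C\eta\ln^4n$. Since $\|\hat f-f\|\le4M$, we may assume that $\eta\ln^4n$ is smaller than any prescribed constant. Then
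\begin{equation}\label{eq:calib}
\frac{T}{2\eta}\le J\le n^{1/b},\qquad n^{-1/b}\le C\eta,\qquad \frac{D}{nm}\le C\eta^{4+\kappa/2},\qquad |\Cc|\le|I_0|J\le C\eta^{-b-1}.
\end{equation}
For $\alpha=(i,l)$, write $y_\alpha^-=\phi(X_i,(l-1)\eta)$ and $y_\alpha=\phi(X_i,l\eta)$. We have $Z_\alpha=F_\alpha+\zeta_\alpha$, where
\begin{equation}\label{eq:F}
F_\alpha=\int_0^\eta w(r)f(\phi(y_\alpha^-,r))\,dr,\qquad w=\frac{2}{k\eta}\sum_{j=1}^k\mathbf 1_{[t_j,\,t_j+\eta/2]}.
\end{equation}
Here $w$ is a probability density bounded by $2/\eta$. The $\zeta_\alpha$ are independent, of law $\mathcal N(0,\sigma_Z^2I_D)$, and independent of the $X_i$ and of Step 1.

We use three deterministic lemmas, proved in Appendix \ref{app:lemmas}. The first says that two nearby trajectories can have different velocities only if they approach each other or slow down.

\begin{lmm}\label{lmm:two}
Let $\Ec(y)=\|f(y)\|^2-\|f(\phi(y,\eta))\|^2+8LM^2\eta$. Then $\Ec\ge0$ and $\sum_{l=0}^{J-1}\Ec(\phi(y,l\eta))\le C$. Moreover, for all $y,z\in\R^D$,
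\begin{align*}
\int_0^\eta\!\!\int_0^\eta\|f(\phi(y,s))-f(\phi(z,r))\|^2\,dr\,ds
&\le\|y-z\|^2-\|\phi(y,\eta)-\phi(z,\eta)\|^2\\
&\quad+\frac{\eta^2}{2}\big(\Ec(y)+\Ec(z)\big)+C\eta\big(\|y-z\|^2+\eta^2\big).
\end{align*}
\end{lmm}

This bound telescopes along a fixed pair of trajectories. It does not directly control a function of position, because the neighbours of a trajectory change with time. The second lemma overcomes this.

\begin{lmm}\label{lmm:reg}
Let $\Lambda=1+4\ln|A|$ and $\rho\ge\eta$, and suppose that $L\eta\Lambda\le1/2$. Whatever the points $X_i$, there is $G^*:\R^D\to\R^D$ with $\|G^*\|\le2M$ and
\[
\frac1{|A|}\sum_{\alpha\in A}\ \sup_{\|z-y_\alpha\|\le\rho}\|G^*(z)-F_\alpha\|^2\le\frac CJ\left(\frac{\rho\Lambda}{\eta}\right)^2.
\]
\end{lmm}

The third lemma is used only in low codimension. There $D$ is bounded in terms of $b$, so constants depending on $D$ are allowed.

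\begin{lmm}\label{lmm:count}
Suppose that $D<b+2$ and $0<r\le\delta\le\min(1,T)$. Let $S\subset\Env_f(\X,T)$ have pairwise distances greater than $r$, and suppose that $\diam\partial V(B(z,r))>\delta$ for all $z\in S$. Then $|S|\le C\delta^{-b-1}(\delta/r)^{D-1}$.
\end{lmm}

\noindent\textbf{A good event.} Partition $\X$ into the Voronoi regions $\X_q$ of a maximal $\eta/2$-separated subset. Each region has diameter at most $\eta$ and mass at least $a(\eta/4)^b$, and $\eta^b\ge(2K_0T)^b\ln(n)/n$. For $K_0$ large, Chernoff's inequality and a union bound show that, with probability at least $1-n^{-1/b}$,
\begin{equation}\label{eq:design}
|\{i\in I_j:X_i\in\X_q\}|\ge n\mu(\X_q)/6\qquad\text{for all $q$ and $j=1,2$.}
\end{equation}

A standard Gaussian vector in $\R^D$ has squared norm greater than $2D+3x$ with probability at most $e^{-x}$ \citep[Lemma 1]{LM}. We apply this with $x=(2+2/b)\ln n$, which allows a union bound over $2|A|\le2n^{1+1/b}$ vectors at a cost of $n^{-1/b}$.

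Under \eqref{eq:design}, $\hat y_\alpha$ is a mean of at least $cnm\eta^{b+1}$ observations, whose conditional expectations lie within $(e^{LT}+2M)\eta$ of $y_\alpha$. Outside an event of probability $n^{-1/b}$, the squared norms of the noise in all the $\hat y_\alpha$ are therefore at most
\[
\frac{CD\ln n}{nm\eta^{b+1}}\le C\eta^{3+\kappa/2-b}\ln n\le C\eta^{5/2}\ln n\le C\eta^2.
\]
We used $\kappa\ge2b-1$, which follows from $b\le D-1$. Thus
\begin{equation}\label{eq:pos}
\|\hat y_\alpha-y_\alpha\|\le C\eta\qquad\text{for all }\alpha\in A.
\end{equation}

For a cell $Q$, put $\pi_{\alpha Q}=\sum_{z\in Q}\pi(z\mid\hat y_\alpha)\le1$. Conditionally on Step 1, the vector $\sum_\alpha\pi_{\alpha Q}\zeta_\alpha$ is Gaussian, with coordinate variance at most $\sigma_Z^2\sum_\alpha\pi_{\alpha Q}$. So, outside an event of probability $n^{-1/b}$,
\begin{equation}\label{eq:noise}
\Big\|\sum_\alpha\pi_{\alpha Q}\zeta_\alpha\Big\|^2\le\lambda\sum_\alpha\pi_{\alpha Q}\qquad\text{for all cells }Q.
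\end{equation}
The three exceptional events contribute at most $C\eta$ to the mean square error. From now on we assume \eqref{eq:design}, \eqref{eq:pos} and \eqref{eq:noise}.

\medskip\noindent\textbf{An oracle inequality.} For $H:A\times\Cc\to\R^D$, define
\[
\|H\|_*^2=\frac1{|A|}\sum_{\alpha,z}\pi(z\mid\hat y_\alpha)\|H(\alpha,z)\|^2.
\]
We regard $F$, $\zeta$ and functions on $\Cc$ as functions on $A\times\Cc$, and we put $\lambda'=\lambda/|A|$. For $H:\Cc\to\R^D$, \eqref{eq:noise} and the Cauchy--Schwarz inequality give $\langle\zeta,H\rangle_*\le(\lambda'|H|_0)^{1/2}\|H\|_*$. Since cells are nested or disjoint, $|\hat G-G|_0\le|\hat G|_0+|G|_0$. Hence, for every $G$,
\[
2\langle\zeta,\hat G-G\rangle_*\le4\lambda'(|\hat G|_0+|G|_0)+\tfrac12\|\hat G-F\|_*^2+\tfrac12\|G-F\|_*^2.
\]
The definition of $\hat G$ gives $\|\hat G-F\|_*^2\le\|G-F\|_*^2+2\langle\zeta,\hat G-G\rangle_*+4\lambda'(|G|_0-|\hat G|_0)$. It follows that
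\begin{equation}\label{eq:oracle}
\|\hat G-F\|_*^2\le3\|G-F\|_*^2+16\lambda'|G|_0.
\end{equation}

\medskip\noindent\textbf{Approximation.} We construct $G$ such that
\begin{equation}\label{eq:approx}
\|G-F\|_*^2\le C\eta\ln^4n,\qquad |G|_0\le C\eta^{-1-\kappa/2}\ln n.
\end{equation}
By \eqref{eq:flow}, \eqref{eq:pos} and the maximality of $I_0$ and $\Cc$, every $\hat y_\alpha$ lies within $C\eta$ of a centre. Let $\rho=C'\eta\ln n$ with $C'$ a large constant. Then $\rho\ge\max(1,2M)\eta$, every centre is within $\rho$ of the envelope, and
\begin{equation}\label{eq:far}
\sum_{z:\,\|z-y_\alpha\|>\rho}\pi(z\mid\hat y_\alpha)\le|\Cc|\,e^{C-\rho/\eta}\le C\eta.
\end{equation}
Lemma \ref{lmm:reg} and \eqref{eq:far} show that the restriction of $G^*$ to $\Cc$ satisfies the first bound in \eqref{eq:approx}. If $D\ge b+2$, it also satisfies the second, because $|\Cc|\le C\eta^{-b-1}$.

Suppose now that $D<b+2$. Put $\delta=\sqrt\eta$ and $\Gamma=\sqrt D+5$. We consider the dyadic cubes $Q$ that meet $\Cc$ and have side $r\in[\rho,\delta/\Gamma]$. This interval contains a power of two, since $\rho/\delta$ is small. Let $Q^+$ be the closed $2\rho$-neighbourhood of $Q$, and call $Q$ \emph{rough} if $\diam\partial V(Q^+)>\delta$.

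Each $Q^+$ contains a point $z_Q$ of the envelope, and $Q^+\subset B(z_Q,\Gamma r)$. A closed ball of radius $\Gamma r$ contains $z_Q$ for at most $C$ cubes of side $r$. By Lemma \ref{lmm:count} with radius $\Gamma r$, there are thus at most $C\delta^{-b-1}(\delta/r)^{D-1}$ rough cubes of side $r$.

Start from the cubes of the largest allowed side. There are at most $C\delta^{-b-1}$ of them, because \eqref{eq:flow} and \eqref{eq:standard} give a cover of the envelope by that many balls of radius $C\delta$. Subdivide rough cubes repeatedly, stopping at the smallest allowed side, which is less than $2\rho$. On a final cube $Q$ that is not rough, let $G$ be the value of $f$ at one centre in $Q$. On a final rough cube, let $G=G^*$. A final rough cube contains at most $C(\rho/\eta)^D$ centres. Summing a geometric series over the sides gives
\[
|G|_0\le C\delta^{-b-1}(\delta/\rho)^{D-1}(\rho/\eta)^D\le C\delta^{-b-D}\ln n=C\eta^{-1-\kappa/2}\ln n.
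\]
Suppose that $z$ lies in a final cube $Q$ that is not rough, and that $\|z-y_\alpha\|\le\rho$. The arc of trajectory in \eqref{eq:F} then lies in $Q^+$, where $f$ oscillates by at most $(1+L)\delta$. So $\|G(z)-F_\alpha\|^2\le C\eta$. Together with Lemma \ref{lmm:reg} and \eqref{eq:far}, this proves \eqref{eq:approx}.

Since $\lambda'\le CD\ln(n)/(nm\eta^2)$, it follows from \eqref{eq:calib}, \eqref{eq:oracle} and \eqref{eq:approx} that
\begin{equation}\label{eq:insample}
\|\hat G-F\|_*^2\le C\eta\ln^4n+C\frac{D}{nm}\eta^{-3-\kappa/2}\ln^2n\le C\eta\ln^4n.
\end{equation}

\medskip\noindent\textbf{From the sample to the envelope.} Let $x\in\X_q$, and let $i\in I_2$ satisfy $X_i\in\X_q$. For $\alpha=(i,l)$ and $t\in[(l-1)\eta,l\eta]$, the point $y=\phi(x,t)$ is within $C\eta$ of $\hat y_\alpha$. The final projection in Step 3 does not increase the error. By Jensen's inequality and \eqref{eq:ratio},
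\[
\|\hat f(y)-f(y)\|^2\le C\sum_z\pi(z\mid\hat y_\alpha)\|\hat G(z)-F_\alpha\|^2+2\|F_\alpha-f(y)\|^2.
\]
By \eqref{eq:F}, the integral of $\|F_\alpha-f(\phi(x,t))\|^2$ over this time interval is at most $2/\eta$ times the double integral of Lemma \ref{lmm:two} for the pair $(\phi(x,(l-1)\eta),y_\alpha^-)$. The two trajectories stay within $C\eta$ of each other. On summing over $l$, the squared distances telescope, so these double integrals add up to at most $C\eta^2$. The remaining interval $[J\eta,T]$ has length less than $\eta$. Therefore
\[
\int_0^T\|(\hat f-f)(\phi(x,t))\|^2dt\le C\eta\sum_{l=1}^J\sum_z\pi(z\mid\hat y_{i,l})\|\hat G(z)-F_{i,l}\|^2+C\eta.
\]
Average over the admissible $i$ and integrate in $x$. By \eqref{eq:design}, each $i$ receives a weight of at most $6/n$. As $\eta|A|\le nT$, we obtain $\|\hat f-f\|_{L^2(\nu)}^2\le C\|\hat G-F\|_*^2+C\eta$. Theorem \ref{thm:upper} now follows from \eqref{eq:insample}.\qed

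\medskip For Corollary \ref{crl:upper}, Lemma 5.3 of \citet{NSW} shows that a ball of radius $r\le\tau/2$ centred on the manifold cuts out a volume of at least $c_dr^d$. So \eqref{eq:standard} holds for these radii, with $b=d$ and $a=c_dp_0$. The proof above uses \eqref{eq:standard} only for radii at most $\sqrt\eta$, and we may assume that $\sqrt\eta\le\tau/2$.\qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{crl:lower}}
The notation of this appendix is independent of Section \ref{sec:est}, and $g=0$ throughout. Dilating space by $R$ and replacing $V$ by $R^2V(\cdot/R)$ changes $(a,M,\sigma)$ into $(aR^{-b},RM,R\sigma)$ and multiplies the risk by $R$. It therefore suffices to prove Theorem \ref{thm:lower} for one value of $a$ depending on $b$, and Corollary \ref{crl:lower} for the unit sphere.

\medskip\noindent\textbf{Initial values.} Let $h=4^{-q}$ be small, with $q$ an integer. We need a law $\mu$ on the unit sphere, a linear hyperplane $H_x\ni x$ for each $x\in\X$, and points $x_1,\dots,x_K\in\X$. They must satisfy, for a constant $c_0\in(0,1]$:
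\begin{itemize}
\item[(i)] the $x_k$ are $8c_0h$-separated, and $K\ge ch^{-\kappa/2}$;
\item[(ii)] $\mu(B(x_k,c_0h))\ge c/K$ and $\mu(B(x_k,4c_0h))\le1/K$;
\item[(iii)] $\|x-x'\|\ge c_0\sqrt h$ whenever $H_x\ne H_{x'}$.
\end{itemize}
For Corollary \ref{crl:lower}, the sphere lies in a single hyperplane because $d\le D-2$. We take $c_0=1$ and a maximal $8h$-separated set, for which $K$ is of order $h^{-d}$. The balls of radius $4h$ are disjoint and have equal masses, so (i)--(iii) hold with $\kappa=2d$.

For Theorem \ref{thm:lower}, define integers $d_1,\dots,d_{2q}$ by
\[
d_1+\dots+d_j=\lfloor jb\rfloor,\qquad d_{q+1}+\dots+d_{q+j}=\lfloor j\min(b,D-2)\rfloor\qquad(1\le j\le q).
\]
Then $d_j\le\lceil b\rceil\le D-1$ for all $j$, and $d_j\le D-2$ for $j>q$. Consider the points
\[
w=\sum_{j=1}^{2q}2^{-j}\omega_j,\qquad \omega_j\in\{0,1\}^{d_j}\times\{0\}^{D-1-d_j}.
\]
There are $K\ge h^{-\kappa/2}/4$ of them. They lie in $h\mathbb Z^{D-1}$, and their last coordinates lie in $\sqrt h\,\mathbb Z$. Let the $x_k$ be their images under $w\mapsto(1,w)/\|(1,w)\|$. Let $\mu$ be uniform on these images, and put $H_x=\{y:y_D=w_{D-1}y_1\}$. On our points this map is $1$-Lipschitz, and its inverse has a Lipschitz constant depending only on $b$. This gives (i)--(iii). For every $j\ge0$, the points with given first $j$ digits form a set of mass at least $2^{-jb}$ and of diameter less than $\lceil b\rceil^{1/2}2^{-j}$. Hence $\mu\in\mathcal P(a,b)$ with $a=(2\lceil b\rceil^{1/2})^{-b}$.

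\medskip\noindent\textbf{Rippled hypersurfaces.} Put $\gamma=\min(M,\ln(2)/T)$, $\ell=\lfloor\gamma T/(8h)\rfloor$, and $s_l=(8l-4)h$ for $1\le l\le\ell$. The parameter is $\theta=(\theta_{kl})_{k\le K,\,l\le\ell}$, with $\theta_{kl}\in[s_l-2h,s_l+2h]$.

Fix a smooth even function $\psi$ supported in $(-1,1)$, with $\psi(0)=1$. Fix a smooth radial function $\chi$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. In the coordinates $p=e^{-s}\xi$, $\|\xi\|=1$, define
\[
u(p)=\delta h^{3/2}e^{-s}\sum_{k,l}\chi\left(\frac{\xi-x_k}{c_0h}\right)\psi\left(\frac{s-\theta_{kl}}{h}\right).
\]
The small constant $\delta$ is fixed below. Until then, the constants $C$ do not depend on it. The terms of the sum have disjoint supports, contained in $\{1/2<\|p\|<1\}$. So $\|\nabla^ju\|\le C\delta h^{3/2-j}$ for $j=0,1,2$.

For a hyperplane $H$ with unit normal $N$, let $\Sigma_H=\{p+u(p)N:p\in H\}$, and let $\nabla_Hu$ be the projection of $\nabla u$ on $H$. At $y=p+u(p)N$, define
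\[
\mathbf n=N-\nabla_Hu,\qquad
\beta=\frac{\langle y,\mathbf n\rangle}{\|\mathbf n\|^2}=\frac{u-\langle p,\nabla_Hu\rangle}{1+\|\nabla_Hu\|^2},\qquad
v(y)=-\gamma(y-\beta\mathbf n).
\]
Thus $\mathbf n$ is normal to $\Sigma_H$, $|\beta|\le C\delta\sqrt h$, and $v(y)$ is the tangential part of $-\gamma y$.

For $x\in\X$, let $y_x(t)$, $0\le t\le T$, be the integral curve of $v$ on $\Sigma_{H_x}$ starting at $x$. Its norm is nonincreasing, so $\|v\|\le\gamma$ along it. Its projection $p$ on $H=H_x$ solves
\begin{equation}\label{eq:p}
p'=-\gamma(p+\beta\nabla_Hu),\qquad\|\beta\nabla_Hu\|\le C\delta^2h.
\end{equation}
For $\delta$ small, it follows that
\begin{equation}\label{eq:close}
\|y_x(t)-e^{-\gamma t}x\|\le C\delta h,\qquad|s(t)-\gamma t|<h,\qquad\|\xi(t)-x\|<c_0h,\qquad\gamma/2\le s'(t)\le2\gamma.
\end{equation}

\medskip\noindent\textbf{These curves form a convex gradient flow.} Let $E$ be their union. We claim that
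\begin{equation}\label{eq:reach}
|\langle\mathbf n(y),z-y\rangle|\le Ch^{-1/2}\|z-y\|^2\qquad(y,z\in E).
\end{equation}
This is the form of the criterion of \citet{Federer} for a reach of order $\sqrt h$. If $y$ and $z$ come from the same hyperplane, \eqref{eq:reach} is Taylor's formula for $u$. Otherwise, (iii) and \eqref{eq:close} give $\|z-y\|\ge c_0\sqrt h/4$, and it suffices to use $\|\mathbf n\|\le2$. This separation also shows that $\mathbf n$, $\beta$ and $v$ are well defined on $E$.

Now fix $\delta$ so small that \eqref{eq:close} holds and that \eqref{eq:reach} implies, for all $y,z\in E$,
\[
\frac\gamma2\|z\|^2-\frac\gamma2\|y\|^2+\langle v(y),z-y\rangle=\frac\gamma2\|z-y\|^2+\gamma\beta(y)\langle\mathbf n(y),z-y\rangle\ge0.
\]
The function
\[
V_\theta(z)=\sup_{y\in E}\left(\frac\gamma2\|y\|^2-\langle v(y),z-y\rangle\right)
\]
is convex and $M$-Lipschitz on $\R^D$. For $z\in E$, the preceding inequality shows that the supremum is attained at $y=z$. So $-v(z)\in\partial V_\theta(z)$. Let $f_\theta$ and $\phi_\theta$ be the field and the flow of $V_\theta$. By uniqueness for the inclusion, $\phi_\theta(x,t)=y_x(t)$ on $[0,T]$, and $f_\theta(y_x(t))=y_x'(t)$ for $t<T$.

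\medskip\noindent\textbf{Moving one ripple.} Suppose that $\theta$ and $\theta'$ differ only in the coordinate $(k,l)$. Let $\mathcal T_l=\{t:|\gamma t-s_l|<4h\}$. We claim that, for $x\in\X$ and $t\in[0,T]$,
\begin{equation}\label{eq:local}
\|\phi_\theta(x,t)-\phi_{\theta'}(x,t)\|\le Ch^{3/2}\,\mathbf 1\{x\in B(x_k,4c_0h),\ t\in\mathcal T_l\}.
\end{equation}
By \eqref{eq:close} and (i), a curve starting outside this ball meets no ripple of index $k$, and a curve starting inside meets only ripples of index $k$.

Consider the second case. In the slab $|s-s_l|\le3h$, both $\nabla_Hu$ and $e^s\beta$ are fixed functions of $(s-\theta_{kl},\xi)$. So \eqref{eq:p} takes the form
\[
(s',\xi')=(\gamma,0)+\mathcal R(s-\theta_{kl},\xi),
\]
where $\mathcal R$ does not depend on $\theta$ and vanishes when $|s-\theta_{kl}|\ge h$. For a given entry direction, the time needed to cross $|s-\theta_{kl}|\le h$ and the exit direction are therefore independent of $\theta_{kl}$. The rest of the slab is crossed in total time $4h/\gamma$, with no change of direction. The two curves enter the slab together, so they also leave it at the same time and the same point.

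The crossing takes place during $\mathcal T_l$, which has length $8h/\gamma$. During that time the two projections differ by at most $Ch^2$, by \eqref{eq:p}, and the two heights are at most $Ch^{3/2}$. This proves \eqref{eq:local}.

Let $m_l$ be the number of observation times in $\mathcal T_l$. These intervals are disjoint, so at least half of the indices $l$ satisfy $m_l\le2m/\ell\le Cmh$. Call these indices \emph{good}. Let $\mathbb P_\theta$ be the law of the data. For a good $l$, (i), (ii) and \eqref{eq:local} give
\[
\operatorname{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac{Cnm_lh^3}{K}\le Cnmh^{4+\kappa/2},\qquad
\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac nK\le Cnh^{\kappa/2}.
\]
Moreover, if $Cmh<1$, then $m_l=0$ and the two laws coincide. Let $\Psi_0$ denote the maximum in Theorem \ref{thm:lower}, and choose $h$ as the largest power of $1/4$ with $\sqrt h\le c\Psi_0$. For $c$ small, one of these three bounds gives $\operatorname{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$. In the first case we use Pinsker's inequality.

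\medskip\noindent\textbf{Reflection.} Give the $\theta_{kl}$ independent uniform priors. Let $x\in\X\cap B(x_k,c_0h)$. Near the ray through $x$, the function $u$ is radial, so $\xi(t)=x$ for all $t$. Fix a good $l$ and a number $s$ with $|s-s_l|\le h$. The point of the trajectory with coordinate $s$, and the field at that point, are
\begin{align*}
y_\theta(x,s)&=e^{-s}\left(x+\delta h^{3/2}\psi\Big(\frac{s-\theta_{kl}}h\Big)N\right),\\
f_\theta(y_\theta(x,s))&=s'(t)\left(-y_\theta(x,s)+e^{-s}\delta\sqrt h\,\psi'\Big(\frac{s-\theta_{kl}}h\Big)N\right).
\end{align*}
Fix all the other coordinates of $\theta$. For $r\in[0,1]$, let $\theta^\pm$ have $(k,l)$-coordinate $s\pm rh$. Both values are allowed.

Since $\psi$ is even, $\theta^+$ and $\theta^-$ give the same point $y$. Since $\psi'$ is odd, the components of $f_{\theta^+}(y)$ and $f_{\theta^-}(y)$ orthogonal to $y$ point in opposite directions. The component of $N$ orthogonal to $y$ has norm at least $1/2$. By \eqref{eq:close}, we get $\|f_{\theta^+}(y)-f_{\theta^-}(y)\|\ge c\sqrt h\,|\psi'(r)|$. Le Cam's two-point inequality then gives, for any estimator,
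\[
\sum_\pm\E_{\theta^\pm}\|\hat f(y)-f_{\theta^\pm}(y)\|\ge\big(1-\operatorname{TV}(\mathbb P_{\theta^+},\mathbb P_{\theta^-})\big)\|f_{\theta^+}(y)-f_{\theta^-}(y)\|\ge c\sqrt h\,|\psi'(r)|.
\]
The prior density of $\theta_{kl}$ is $1/(4h)$, and $\int_0^1|\psi'|\ge1$. Integrating over $r$ and over the other coordinates shows that the prior mean of $\E_\theta\|(\hat f-f_\theta)(y_\theta(x,s))\|$ is at least $c\sqrt h$. Finally, $dt\ge ds/(2\gamma)$ along the curves. The Bayes risk in $L^1(\nu)$ is thus at least
\[
\frac1T\sum_{k=1}^K\mu(B(x_k,c_0h))\cdot\frac\ell2\cdot\frac{2h}{2\gamma}\cdot c\sqrt h\ \ge\ c\sqrt h\ \ge\ c\Psi_0.
\]
This proves Theorem \ref{thm:lower} and Corollary \ref{crl:lower}.\qed

\section{Proof of technical lemmas}\label{app:lemmas}
\textbf{Proof of Lemma \ref{lmm:two}.} Write $y_t=\phi(y,t)$ and $\dot y_t=f(y_t)$, and similarly for $z$. By \eqref{eq:flow}, the function $t\mapsto\|\dot y_t\|^2-8LM^2t$ is nonincreasing. Hence $\Ec\ge0$, and
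\begin{equation}\label{eq:slow}
\|\dot y_s\|^2-\|\dot y_r\|^2\le\Ec(y)\qquad(0\le s\le r\le\eta).
\end{equation}
The sum in the statement telescopes, and is at most $4M^2+8LM^2T$.

Let $p_t=g(y_t)-\dot y_t\in\partial V(y_t)$ and $q_t=g(z_t)-\dot z_t\in\partial V(z_t)$. For almost every $t$, the subgradient inequality on both sides of $t$ gives $\frac d{dt}V(y_t)=\langle p_t,\dot y_t\rangle$, and likewise for $z$. Add the two inequalities
\[
V(z_\eta)-V(y_s)\ge\langle p_s,z_\eta-y_s\rangle,\qquad V(y_\eta)-V(z_s)\ge\langle q_s,y_\eta-z_s\rangle.
\]
After regrouping, we obtain
\[
\int_s^\eta\big(\langle q_r-p_s,\dot z_r\rangle+\langle p_r-q_s,\dot y_r\rangle\big)\,dr\ge-\langle p_s-q_s,y_s-z_s\rangle.
\]
Put $\Delta=\|y-z\|$. Since $g$ is Lipschitz, $q_r-p_s$ differs from $\dot y_s-\dot z_r$ by at most $C(\Delta+\eta)$. The same holds for $p_r-q_s$ and $\dot z_s-\dot y_r$. The identity $2\langle v-v',v'\rangle=\|v\|^2-\|v'\|^2-\|v-v'\|^2$ and \eqref{eq:slow} then give
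\[
\int_s^\eta\big(\|\dot y_s-\dot z_r\|^2+\|\dot z_s-\dot y_r\|^2\big)\,dr\le2\langle p_s-q_s,y_s-z_s\rangle+(\eta-s)\big(\Ec(y)+\Ec(z)\big)+C\eta(\Delta+\eta).
\]
For almost every $s$, we have $2\langle p_s-q_s,y_s-z_s\rangle\le C\Delta^2-\frac d{ds}\|y_s-z_s\|^2$. Integrate over $s\in[0,\eta]$. The two triangles on the left make up the square $[0,\eta]^2$. The bound $2\eta\Delta\le\Delta^2+\eta^2$ completes the proof.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{lmm:reg}.} We compare the points through the doubly stochastic scaling of a kernel matrix \citep{Sinkhorn}. The idea is to test the optimality of this scaling against its own shift in time.

Put $N=|I_2|$, $u_{\alpha\beta}=\|y_\alpha-y_\beta\|/\rho$ and $u^-_{\alpha\beta}=\|y^-_\alpha-y^-_\beta\|/\rho$. On $(0,\infty)^A$, consider
\[
\Phi(\omega)=2\sum_\alpha\ln\omega_\alpha-\sum_{\alpha,\beta}\omega_\alpha\omega_\beta e^{-u_{\alpha\beta}}.
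\]
Since $\Phi(\omega)\le\sum_\alpha(2\ln\omega_\alpha-\omega_\alpha^2)$, it attains its maximum at some $\omega$. The first-order conditions say that the symmetric matrix $W_{\alpha\beta}=\omega_\alpha\omega_\beta e^{-u_{\alpha\beta}}$ has row sums equal to $1$. In particular, $\omega_\alpha^2=W_{\alpha\alpha}\le1$.

Define $\omega'_{i,l}=\omega_{i,l+1}$ for $l<J$, and $\omega'_{i,J}=1/|A|$. Then $\sum\ln\omega'_\alpha\ge\sum\ln\omega_\alpha-N\ln|A|$. Since $y_{i,l}=y^-_{i,l+1}$, we also have
\[
\sum_{\alpha,\beta}\omega'_\alpha\omega'_\beta e^{-u_{\alpha\beta}}\le\sum_{\alpha,\beta}\omega_\alpha\omega_\beta e^{-u^-_{\alpha\beta}}+2N,
\]
where $2N$ bounds the terms involving a last block. From now on, sums without indices are over all pairs $(\alpha,\beta)$. The inequality $\Phi(\omega')\le\Phi(\omega)$ yields
\begin{equation}\label{eq:sink}
\sum W\big(1-e^{u-u^-}\big)\le2N(1+\ln|A|)\le2N\Lambda.
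\end{equation}

Let $v=u^--e^{-L\eta}u$, which is nonnegative by \eqref{eq:flow}. We have
\[
e^{u-u^-}\le e^{-v}e^{L\eta u}\le e^{-v}+e^{L\eta u}-1.
\]
Call a pair \emph{far} if $u>\Lambda$. For such a pair, $We^{L\eta u}\le e^{-u/2}\le|A|^{-2}$. For the other pairs, $e^{L\eta u}-1\le2L\eta\Lambda$. Since $\eta\sum W=\eta NJ\le NT$, it follows from \eqref{eq:sink} that
\begin{equation}\label{eq:contr}
\sum W\min(v,1)\le2\sum W(1-e^{-v})\le CN\Lambda.
\end{equation}

Consider a pair that is not far and has $v\le1$. Then $u^-\le u+v\le2\Lambda$ and $(u^-)^2-u^2\le3\Lambda v$. By \eqref{eq:F} and Jensen's inequality, $\|F_\alpha-F_\beta\|^2$ is at most $4/\eta^2$ times the double integral of Lemma \ref{lmm:two} for $(y_\alpha^-,y_\beta^-)$. Therefore
\[
\|F_\alpha-F_\beta\|^2\le C(\rho/\eta)^2\big(\Lambda\min(v,1)+\eta\Lambda^2\big)+2\Ec(y^-_\alpha)+2\Ec(y^-_\beta).
\]
This also holds when $v>1$, since the left side is at most $16M^2$. The far pairs have total weight at most $1$. Sum against $W$, using \eqref{eq:contr}, the row and column sums of $W$, and $\sum_\alpha\Ec(y_\alpha^-)\le CN$. This gives
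\begin{equation}\label{eq:dirichlet}
\sum W_{\alpha\beta}\|F_\alpha-F_\beta\|^2\le CN(\rho\Lambda/\eta)^2.
\end{equation}

Finally, set
\[
G^*(z)=\frac{\sum_\beta\omega_\beta e^{-\|z-y_\beta\|/\rho}F_\beta}{\sum_\beta\omega_\beta e^{-\|z-y_\beta\|/\rho}}.
\]
At $z=y_\alpha$, the weight of $F_\beta$ is $W_{\alpha\beta}$. For $\|z-y_\alpha\|\le\rho$, it is at most $e^2W_{\alpha\beta}$. For such $z$, Jensen's inequality gives $\|G^*(z)-F_\alpha\|^2\le e^2\sum_\beta W_{\alpha\beta}\|F_\alpha-F_\beta\|^2$. The lemma follows from \eqref{eq:dirichlet}, since $|A|=NJ$.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{lmm:count}.} We first reduce to smooth $g$ and $V$. Mollification gives $g_j\to g$ and $V_j\to V$ uniformly, with the same constants $L$ and $M$, and with $\nabla V_j$ Lipschitz. For $p\in\partial V(y)$, convexity gives
\[
\langle p-\nabla V_j(y'),y-y'\rangle\ge-2\|V-V_j\|_\infty.
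\]
By Gr\"onwall's lemma, the flows converge uniformly on $\X\times[0,T]$. Also, the minimizer $y_j$ of $V_j-\langle p,\cdot\rangle+\|\cdot-y\|^2$ satisfies $y_j\to y$ and $\nabla V_j(y_j)=p-2(y_j-y)\to p$. The set $S$ is finite, its defining inequalities are strict, and the balls are open. So for large $j$, the envelope of $(g_j,V_j)$ contains a set with the same properties and the same cardinality.

We may thus assume that $g$ and $V$ are smooth and that each $\phi(\cdot,t)$ is a diffeomorphism of $\R^D$. For smooth convex $V$, \citet[Lemma 2.3 and proof of Theorem 2.1]{CDM} show that
\begin{equation}\label{eq:cdm}
\diam\nabla V(B(z,r))\le C_D\,r^{1-D}\int_{B(z,4r)}\Delta V,
\end{equation}
where $\Delta V\ge0$ is now the Laplacian.

Cover $\X$ by $C\delta^{-b}$ balls of radius $\delta$, and fix one of them, $B(x_0,\delta)$. Let $U=B(x_0,(1+4M)\delta)$ and $U_t=\phi(U,t)$. By \eqref{eq:flow}, $\operatorname{vol}(U_t)\le C\delta^D$. Liouville's formula
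\[
\frac d{dt}\operatorname{vol}(U_t)=\int_{U_t}(\operatorname{div}g-\Delta V)
\]
then gives $\int_0^T\int_{U_t}\Delta V\,dt\le C\delta^D$. The divergence theorem gives $\int_U\Delta V\le C\delta^{D-1}$. We can therefore choose $s_0=0$, and $s_j\in[(j-1)\delta,j\delta]$ for $1\le j\le T/\delta$, such that
\begin{equation}\label{eq:slices}
\sum_j\int_{U_{s_j}}\Delta V\le C\delta^{D-1}.
\end{equation}
These slices cover all the trajectories issued from $B(x_0,\delta)$. Indeed, let $x$ lie in this ball, let $t\le T$, and put $j=\lfloor t/\delta\rfloor$. Then $0\le t-s_j\le2\delta$. So $\phi(x,t-s_j)\in U$, and $\phi(x,t)\in U_{s_j}$.

We count the points $z\in S\cap U_{s_j}$ in two groups. First take those with $B(z,4r)\subset U_{s_j}$. These balls have bounded overlap, and by \eqref{eq:cdm} each carries at least $c\delta r^{D-1}$ of the integral of $\Delta V$. By \eqref{eq:slices}, there are at most $C\delta^{D-2}r^{1-D}$ such points over all $j$.

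The other points lie within $4r$ of $\partial U_{s_j}=\phi(\partial U,s_j)$. This set is an $e^{LT}$-Lipschitz image of a sphere of radius $C\delta$, so it is covered by $C(\delta/r)^{D-1}$ balls of radius $r$. There are at most $C/\delta$ values of $j$.

Each group thus has at most $C\delta^{-1}(\delta/r)^{D-1}$ points. Summing over the cover of $\X$ proves the lemma.\qed

\section{Extension: fields with a nonexpansive flow}\label{app:ext}
The convex potential cannot be replaced by the stability condition \eqref{eq:osl}, even for continuous fields. Let $\operatorname{Mon}(M)$ be the class of continuous fields with $\|f\|\le M$ that satisfy \eqref{eq:osl} with $L=0$. Their forward flows are well defined and $1$-Lipschitz in the initial value.

\begin{thm}\label{thm:mon}
For all $n,m\ge1$,
\[
\inf_{\hat f}\sup_{\substack{f\in\operatorname{Mon}(M)\\ \mu\in\mathcal P(a,b)}}\E\,\|\hat f-f\|_{L^1(\nu)}\ge M.
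\]
Hence no estimator has a smaller maximal risk than $\hat f=0$.
\end{thm}

As in \citet{SchotzSiebel}, we use two fields whose trajectories agree at the observation times. It suffices to treat $D=2$, since further coordinates can be left at rest. Identify $\R^2$ with $\mathbb C$, and put
\[
\varrho(y)=\sqrt{(|y|^2-1)_+},\qquad P_\pm(y)=\frac{y}{\varrho(y)\mp\mathrm i}.
\]
These maps are continuous and $|P_\pm(y)|=\min(|y|,1)$. Fix a sign, and write $P=P_\pm(y)$ and $P'=P_\pm(y')$. Since $y=(\varrho(y)\mp\mathrm i)P$, we have
\[
\langle y-y',P-P'\rangle=\varrho(y)\big(|P|^2-\langle P,P'\rangle\big)+\varrho(y')\big(|P'|^2-\langle P,P'\rangle\big).
\]
Both terms are nonnegative, because $\varrho(y)>0$ implies $|P|=1$. Hence the fields $f_\pm(y)=-MP_\pm(y/R)$ belong to $\operatorname{Mon}(M)$ for every $R>0$.

Take $R=MT/(2\pi m)$, and let $\mu$ be the Dirac mass at $R$, which belongs to $\mathcal P(a,b)$. The two trajectories are $Re^{\mp\mathrm iMt/R}$. They agree at every $t_j$, so the data have the same law under $f_+$ and $f_-$. In both cases $\nu$ is uniform on the circle of radius $R$, where $|f_+-f_-|=2M$. By the triangle inequality, the two risks add up to at least $2M$.\qed

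\end{document}
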